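# TWO-STAGE ESTIMATION OF SIMULTANEOUS PROBIT MODELS WITH PROPORTIONALLY MANY CONTROLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the simultaneous probit model when both equations contain a number of nuisance coefficients proportional to the sample size $n$. The controls and instruments are fixed variables, and no sparsity or group structure is required. We assume jointly normal homoskedastic errors, bounded indices, an identification condition that survives deletion of a small fraction of the sample, and a correlation between the reduced-form errors that is bounded away from $0$ and $\pm1$.

If the number $k$ of controls and instruments is at most a sufficiently small constant times $n$, the structural coefficients can be estimated at the rate $n^{-1/2}$. If $k=o(n)$, a version of the estimator is asymptotically normal with estimable variance. This estimator is a signed average of exponentially many instrumental variables estimators.

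If the leverages are merely bounded away from one, average partial effects, and the coefficients up to scale, can be estimated in polynomial time at the rate $n^{-1/2}\exp(C\log n/\log\log n)$. For every leverage bound above one half and sufficiently weak correlation, there are designs on which only the constant $C$ can be improved.

## 1. INTRODUCTION

Two-stage conditional maximum likelihood (Vuong, 1984) replaces a difficult likelihood by two simple ones. In its application to the simultaneous probit model (Rivers and Vuong, 1988), one regresses the endogenous variables on the exogenous variables and inserts the residuals in a probit. The justification is that all nuisance coefficients are estimated consistently. This fails when there are many dummy variables, fixed effects or other controls, with only a bounded number of observations per coefficient.

In linear models, root-$n$ estimation remains possible with proportionally many instruments and controls (Bekker, 1994; Anatolyev, 2013; Cattaneo, Jansson and Newey, 2018). Much less is known for nonlinear models. Cattaneo, Jansson and Ma (2019) correct two-stage estimators that have $O(\sqrt n)$ first-stage regressors and a second stage of fixed dimension. Fernández-Val and Vella (2011) allow individual effects in both stages of a long panel. Bonhomme, Jochmans and Weidner (2026) treat general likelihoods, but need preliminary nuisance estimates that converge at a polynomial rate. Sur and Candès (2019) reach the proportional regime for the logit model with a Gaussian regressor matrix.

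The purpose of this paper is to determine how well the simultaneous probit model can be estimated in the proportional regime with arbitrary fixed controls. The controls cannot be projected out of a binary outcome, and their coefficients cannot be estimated consistently. We show that root-$n$ estimation is nevertheless possible when $k/n$ is below a positive constant. At any leverage bounded away from one, the loss for average partial effects is at most a factor $\exp(C\log n/\log\log n)$. On some designs a loss of this form is unavoidable. To our knowledge, none of these three results was previously available.

The starting point is that the first-stage residual can serve as a special regressor in the sense of Lewbel (2000) and Honoré and Lewbel (2002). Their inverse-density weighting generally gives slower rates unless tail conditions hold (Khan and Tamer, 2010). We use instead Hermite identities of the kind familiar from measurement error models (Stefanski, 1989). The main new step is a comparison of the probit model with a *linear* model in which most observations are missing at random. A complete-case estimator for that linear model is converted into a probit estimator with the same mean and no larger variance.

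Section 2 gives the assumptions. Section 3 constructs the root-$n$ estimator, Section 4 treats arbitrary leverage, and Section 5 gives the lower bound. Section 6 contains examples and Section 7 concludes. Proofs are in the Appendix.

## 2. NOTATION AND BASIC ASSUMPTIONS

For $i=1,\dots,n$ we observe

$$
y_i=1\{X_i'\theta+\alpha_i+u_i>0\},\qquad X_i=\xi_i+V_i,\qquad x_i=\mu_i+v_i. \tag{2.1}
$$

The vector $X_i$ has fixed dimension $d$, and its exogenous components have zero error. The scalar $x_i$ is normally one of the endogenous components of $X_i$, although it need not be.

A *design* is a pair of known subspaces $\mathcal A\subset\mathcal Z\subset\mathbb R^n$. The first is spanned by the controls. The second is spanned by all exogenous variables, including the instruments. Let $k=\dim\mathcal Z$, let $P$ be the orthogonal projection on $\mathcal Z$, and put $M=I-P$. The matrices $X$ and $\Xi$ have rows $X_i'$ and $\xi_i'$.

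**ASSUMPTION A1:** The vectors $(u_i,v_i,V_i)$ are independent and identically normally distributed with mean zero. The vector $\alpha$ belongs to $\mathcal A$. The vector $\mu$ and the columns of $\Xi$ belong to $\mathcal Z$.

The reduced form is $y_i=1\{\nu_i+w_i>0\}$, where $\nu_i=\xi_i'\theta+\alpha_i$ and $w_i=u_i+V_i'\theta$. We normalize $\operatorname{Var}w_i=1$, and write

$$
c=\operatorname{Cov}(v_i,w_i),\qquad \sigma^2=\operatorname{Var}v_i,\qquad \Sigma=\operatorname{Var}(v_i,V_i).
$$

All of these are unknown. Fix $\lambda\in(0,1)$.

**ASSUMPTION A2:** (a) $|\nu_i|$, $\|\xi_i\|$, $\|\theta\|$ and $\|\Sigma\|$ are at most $1/\lambda$. (b) $c\ge\lambda$ and $\operatorname{Var}(w_i\mid v_i,V_i)\ge\lambda$.¹

**ASSUMPTION A3:** For every unit vector $t\in\mathbb R^d$ and every $a\in\mathcal A$, at least $\lambda n$ indices satisfy $|\xi_i't-a_i|\ge\lambda$.

**ASSUMPTION A4:** $\max_iP_{ii}\le h$ for a constant $h<1$.

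Assumption A3 is the rank condition, strengthened so that identification does not rest on a few observations. Assumption A4 is not used in Section 3.

The $\alpha_i$ are constants. They may be related to the instruments in any way, but not to the realized first-stage errors. This is why the impossibility theorem of Chamberlain (2010) for the fixed effects probit does not apply.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Besides $\theta$ we consider the average partial effect

$$
\psi=\theta\cdot\frac1n\sum_i\phi(\nu_i).
$$

It is the derivative of the average response probability with respect to a common shift of the $X_i$, and it does not depend on the scale normalization.

Limits are taken along arbitrary sequences of designs and parameters that satisfy the assumptions with the same constants. The upper bounds are therefore uniform. The letters $C$ and $\rho$ denote positive constants that may change from line to line. They depend only on $\lambda$, $d$ and, where relevant, $h$.

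**LEMMA 1:** *Let $(w,e,\Omega)$ be jointly normal, with $w\sim N(0,1)$, $e\sim N(0,s^2)$ and $\operatorname{Cov}(e,w)=c$. Suppose that $\Omega$ is independent of $w$, has mean $\omega$, and satisfies $\operatorname{Cov}(\Omega,e)=\gamma$. If $y=1\{\nu+w>0\}$, then for real $t$,*

$$
E\big[y\exp(te-t^2s^2/2)\big]=\Phi(\nu+ct), \tag{2.2}
$$

$$
E\big[y\{(e-ts^2)(\Omega-t\gamma)-\gamma\}\exp(te-t^2s^2/2)\big]=c\,\phi(\nu+ct)\,\omega. \tag{2.3}
$$

Differentiating (2.2) three times at zero gives

$$
E\big[y\,(e,\ s^2-e^2,\ e^3-3s^2e)\big]=c\,\phi(\nu)\,\big(1,\ c\nu,\ (c\nu)^2-c^2\big). \tag{2.4}
$$

The unknown factor $c\phi(\nu)$ is common to the three coordinates. We shall treat a small multiple of it as the probability that an observation on $c\nu$ is not missing.

## 3. ASYMPTOTIC PROPERTIES OF A TWO-STAGE ESTIMATOR

The first stage uses part of the sample to construct independent replicates of the regressors in another part. The construction resembles that of knockoff variables (Barber and Candès, 2015).

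**LEMMA 2:** *Suppose that $k\le\lambda n/8$ and $n\ge4/\lambda$. There are a constant $\Lambda=\Lambda(\lambda)$ and a set $B_0$ of at least $(1-\lambda/2)n$ indices, depending only on the design and $\lambda$, with the following property. For every $B\subset B_0$ with $|B|\le n/6$, there is a matrix $W$ with $4|B|$ rows such that*

$$
WW'=\Lambda I,\qquad Wz_{B^c}=(z_B',z_B',z_B',0')'\quad\text{for all }z\in\mathcal Z.
$$

Choose an integer $J\ge1$ and put $m=n/J$. Independently of the data and of the other indices, assign each $i\in B_0$ to one of the blocks $B_1,\dots,B_J$ with probability $1/(8J)$ each, and otherwise leave it unassigned. Let $B$ be the union of the blocks.²

Apply $W$ to the observations on $(x,X)$ outside $B$. For each $i\in B$, the four resulting rows supply

$$
x_i^{(0)}\sim N(\mu_i,\Lambda\sigma^2),\qquad X_i^{(1)},X_i^{(2)}\sim N(\xi_i,\Lambda\operatorname{Var}V_i),\qquad x_i^{(3)}\sim N(0,\Lambda\sigma^2).
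$$

Given the blocks, these variables are mutually independent and independent of the observations in $B$. Put

$$
e_i=x_i-x_i^{(0)},\qquad s_i^2=(1+1/\Lambda)(x_i^{(3)})^2.
$$

Then $s_i^2$ is an independent unbiased estimator of $\operatorname{Var}e_i$. For a small constant $\eta>0$, define

$$
D_i=\eta y_ie_i,\qquad T_i=(s_i^2-e_i^2)/e_i,\qquad Q_i=e_i^2-3s_i^2.
$$

The second stage estimates $\beta=c\theta$ and $q=c^2$. For $S\subset B_j$, let $M_S$ and $R_S$ be the orthogonal projections in $\mathbb R^S$ off the restrictions to $S$ of $\mathcal A$ and $\mathcal Z$, respectively. With $H_S=X_S^{(1)\prime}M_SX_S^{(2)}$, put

$$
\beta(S)=H_S^{-1}X_S^{(1)\prime}M_ST_S,\qquad
q(S)=-\frac{\sum_{i\ne l}(R_S)_{il}T_iT_l+\sum_i(R_S)_{ii}Q_i}{\operatorname{tr}R_S}. \tag{3.1}
$$

Set $\beta(S)=0$ if the smallest singular value of $H_S$ is below $\eta^2m$, and set $q(S)=0$ if $\operatorname{tr}R_S<\eta^2m$. The estimator of $\delta=(\beta',q)'$ from block $j$ is

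$$
\hat\delta_j=\sum_{S\subset B_j}\ \prod_{i\in S}D_i\prod_{i\in B_j\setminus S}(1-D_i)\ \begin{pmatrix}\beta(S)\\ q(S)\end{pmatrix}. \tag{3.2}
$$

The weights sum to one. They would be sampling probabilities if the $D_i$ belonged to $[0,1]$, but they can be negative. The next lemma controls the resulting variance. Its proof is the tensorization argument of Bonami (1970); see also Mossel, O'Donnell and Oleszkiewicz (2010).

**LEMMA 3:** *Let $(A_i)$ and $(A_i^\circ)$ be finite sequences of independent random vectors with $EA_i=EA_i^\circ$. Suppose that, for all vectors $a$,*

$$
\|a'(A_i-EA_i)\|_{L^4}\le\tfrac13\|a'(A_i^\circ-EA_i^\circ)\|_{L^2}.
$$

*If $F$ is affine in each vector argument separately, then $EF(A)=EF(A^\circ)$ and $\|F(A)\|_{L^4}\le\|F(A^\circ)\|_{L^2}$.*

Let $\bar\delta=(\bar\beta',\bar q)'$ and $\hat S$ be the sample mean and covariance matrix of the $\hat\delta_j$. Define

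$$
\hat\theta=\bar\beta/\sqrt{\bar q},\qquad \hat V=\hat G\hat S\hat G'/J,
$$

where $\hat G$ is the Jacobian of $(\beta,q)\mapsto\beta/\sqrt q$ at $\bar\delta$.

**THEOREM 1 (Root-$n$ Consistency and Asymptotic Normality):** *There are positive constants $\eta$ and $\kappa$, depending only on $\lambda$ and $d$, with the following property. Given Assumptions A1–A3, suppose that $J=o(\sqrt n)$ and*

$$
Jk\{1+\log(n/k)\}\le\kappa n. \tag{3.3}
$$

*(a) Then $\bar\delta-\delta=O_p(n^{-1/2})$ and $\hat\theta-\theta=O_p(n^{-1/2})$.*

*(b) If in addition $J\to\infty$, then $\hat V^{-1/2}(\hat\theta-\theta)\to N(0,I_d)$ in distribution.*

With $J=1$, part (a) applies whenever $k/n$ is below a positive constant. A sequence $J$ satisfying the conditions of part (b) exists whenever $k=o(n)$.

## 4. ESTIMATION AT ARBITRARY LEVERAGE

The sum (3.2) has exponentially many terms, and $\kappa$ may be small. We now give an easily computed estimator that needs only Assumption A4 in place of (3.3).

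Let $P_{\mathcal A}$ be the projection on $\mathcal A$. Following the jackknife construction of Kolesár (2013), put

$$
\Gamma=P-P_{\mathcal A}-M\operatorname{diag}\{(P-P_{\mathcal A})_{ii}/M_{ii}\},\qquad \Omega=\Gamma X.
$$

The matrix $\Gamma$ has zero diagonal, and $a'\Gamma=0$ for $a\in\mathcal A$. In this section $e_i=(Mx)_i/M_{ii}$ is the leave-one-out residual. Its variance, and its covariance with the $i$th row $\Omega_i$ of $\Omega$, are

$$
\sigma_i^2=\sigma^2/M_{ii},\qquad \gamma_i=(\Gamma M)_{ii}\operatorname{Cov}(V_i,v_i)/M_{ii}.
$$

Estimate them using $\hat\Sigma=(x,X)'M(x,X)/(n-k)$, and define

$$
\hat F(t)=\frac1n\sum_iy_i\exp(te_i-t^2\hat\sigma_i^2/2),
$$

$$
\hat Y(t)=\frac1n\sum_iy_i\{(e_i-t\hat\sigma_i^2)(\Omega_i-t\hat\gamma_i)-\hat\gamma_i\}\exp(te_i-t^2\hat\sigma_i^2/2).
$$

Since $\int tc\,\phi(\nu+ct)\,dt=-\nu/c$, equation (2.3) suggests integrating $t\hat Y(t)$. The variance of $\hat Y(t)$ grows rapidly with $|t|$. We therefore use Gaussian quadrature, which is very accurate while using only moderate values of $t$.

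Put $t_0=(\log n)^{1/3}$. Let $\tilde c$ be the multiple of $1/\log n$ in $[\lambda/2,2/\lambda]$ that is closest to $\{-2\log\hat F(-t_0)\}_+^{1/2}/t_0$. Write

$$
\ell_n=\log n/\log\log n.
$$

Let $(z_j,p_j)$, $j\le K=\lceil8\ell_n\rceil$, be the Gauss–Hermite nodes and weights for the standard normal distribution. Define

$$
\hat\tau=-\Big(\frac{\Omega'X}n\Big)^{-1}\sum_{j=1}^K\frac{p_jz_j}{\tilde c^2\phi(z_j)}\hat Y(z_j/\tilde c),
\qquad \hat\psi=\hat\tau\cdot\frac1n\sum_iy_ie_i. \tag{4.1}
$$

**THEOREM 2 (Rate at Arbitrary Leverage):** *Given Assumptions A1–A4, $\tilde c-c\to0$ in probability, and*

$$
\|\hat\tau-\theta/c\|+\|\hat\psi-\psi\|=O_p\big(n^{-1/2}\exp(C\ell_n)\big).
$$

Thus $\tilde c\hat\tau$ is consistent for $\theta$. The fast rate is claimed only for $\psi$ and for $\theta$ up to scale.

## 5. OPTIMALITY OF THE RATE

The factor $\exp(C\ell_n)$ grows faster than every power of $\log n$ and more slowly than every power of $n$. It cannot in general be removed.

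**THEOREM 3 (Lower Bound):** *Let $h\in(1/2,1)$ and $d\ge1$, and let $\lambda$ be sufficiently small. There are $\rho>0$ and, for all large $n$, designs satisfying Assumption A4 with $k\le n/2+d$, such that every sequence of estimators $\tilde\psi$ satisfies*

$$
\liminf_{n\to\infty}\ \sup\ \Pr\big\{\|\tilde\psi-\psi\|\ge n^{-1/2}\exp(\rho\ell_n)\big\}\ge\tfrac12.
$$

*The supremum is over parameters satisfying Assumptions A1–A3. The same bound holds for $\theta$ and $\theta/c$. It holds even if $\Sigma$ is known and $c$ is a known, sufficiently small constant.*

**COROLLARY (Two Regimes):** *Consider estimation of $\psi$ under Assumptions A1–A4, in the worst case over designs and parameters.*

*(a) If $h$ is sufficiently small given $\lambda$ and $d$, the parametric rate $n^{-1/2}$ is attainable.*

*(b) If $1/2<h<1$ and $\lambda$ is sufficiently small given $h$ and $d$, the minimax rate is $n^{-1/2}\exp\{\Theta(\log n/\log\log n)\}$.*

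## 6. EXAMPLES

**Example 1 (Short panels).** Suppose that both equations contain individual effects, that each individual is observed $T$ times, and that the number of other exogenous variables is fixed. Then $k/n\to1/T$. Assumption A3 holds if, for every unit vector $t$, there are $\lambda n$ disjoint pairs of observations, each within an individual, on which $\xi_i't$ differs by at least $2\lambda$. Theorem 2 applies for every $T\ge2$ when the other variables contribute negligible leverage. Theorem 1(a) applies for sufficiently large fixed $T$. Individual trends, known factor loadings and further sets of effects only enlarge $\mathcal A$ and $\mathcal Z$. They are covered as long as the assumptions continue to hold.

**Example 2 (Dense controls).** Let $d=1$ and let the controls be any fixed variables. Suppose that the instruments are drawn so that the $\xi_i$ are independent with uniformly bounded densities. For small $\lambda$ and each $a\in\mathcal A$, the expected fraction of indices with $|\xi_i-a_i|<\lambda$ is at most $1/4$. By the Vapnik–Chervonenkis inequality, Assumption A3 then holds with probability tending to one if $\dim\mathcal A/n$ is below an absolute constant.

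**Example 3 (Ordinary probit).** Let $y_i=1\{\gamma x_i+\alpha_i+u_i>0\}$, where $u_i$ is standard normal and independent of $v_i$. Suppose that $x_i$ has a normal linear regression on the controls. After normalization,

$$
c=\frac{\gamma\sigma^2}{\sqrt{1+\gamma^2\sigma^2}},\qquad\text{so that}\qquad \gamma=\frac{c}{\sigma\sqrt{\sigma^2-c^2}}.
$$

Neither $\bar q$ nor the proof of its rate uses $X$ or Assumption A3. Under A1–A2, $\gamma$ is therefore root-$n$ estimable when $k/n$ is sufficiently small. No excluded instrument is needed, and only the regressor of interest has to be conditionally normal.

## 7. CONCLUSION

With a normal first stage and correlated reduced-form errors, consistent estimation of the nuisance coefficients is unnecessary in the simultaneous probit model.³ Under our boundedness and identification conditions, the parametric rate survives a sufficiently small positive proportion of arbitrary controls. At high leverage and weak correlation, the worst-case loss for average partial effects is $\exp\{\Theta(\log n/\log\log n)\}$.

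We have not located the boundary between these regimes. Nor have we obtained a normal limit when $k/n$ has a positive limit, or a polynomial-time version of the root-$n$ estimator.

## APPENDIX

**Proof of Lemma 1.** Multiplying the density by $\exp(te-t^2s^2/2)$ adds $t(c,s^2,\gamma)$ to the mean of $(w,e,\Omega)$. This gives (2.2). It also turns the left side of (2.3) into $E[1\{\nu+ct+w>0\}(e\Omega-\gamma)]$. Since $(e-cw,\Omega)$ is independent of $w$, we have $E[e\Omega-\gamma\mid w]=cw\omega$. Finally, $E[w1\{w>-a\}]=\phi(a)$. ∎

**Proof of Lemma 2.** We use the restricted invertibility theorem of Spielman and Srivastava (2012). For an $n\times n$ orthogonal projection $M$ of rank $r$ and $0<\epsilon<1$, it gives a set $B_0$ with

$$
|B_0|\ge\lfloor\epsilon^2r\rfloor,\qquad M_{B_0B_0}\succeq(1-\epsilon)^2(r/n)I.
$$

Take $\epsilon^2=1-\lambda/8$. Then $|B_0|\ge(1-\lambda/2)n$, and $M_{BB}\succeq\rho_0I$ for all $B\subset B_0$, where $\rho_0$ depends only on $\lambda$.

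Put $L=-M_{BB}^{-1}M_{BB^c}$. Since $Mz=0$, we have $Lz_{B^c}=z_B$ for $z\in\mathcal Z$. Since $M^2=M$, we have $LL'=M_{BB}^{-1}-I$.

Let $\Pi$ project on the restriction of $\mathcal Z$ to $B^c$. Put $W_0=(L',L',L',0)'\Pi$ and $\Lambda=3/\rho_0$, so that $W_0W_0'\preceq\Lambda I$. Because $n-|B|-k\ge4|B|$, there is a matrix $O$ with $4|B|$ orthonormal rows and $O\Pi=0$. Take

$$
W=W_0+(\Lambda I-W_0W_0')^{1/2}O.\qquad∎
$$

**Proof of Lemma 3.** Both expectations equal $F$ evaluated at the means. If $EY=0$ and $\|Y\|_{L^4}\le s/3$, then for real $a$,

$$
E(a+Y)^4\le a^4+\tfrac23a^2s^2+\tfrac4{27}|a|s^3+\tfrac1{81}s^4\le(a^2+s^2)^2.
$$

This proves the inequality for one argument.

For $r$ arguments, take the two sequences to be independent. Apply the one-argument case, then Minkowski's integral inequality, and then the induction hypothesis:

$$
\begin{aligned}
\|F(A)\|_{L^4}&\le\big\|\,\|F(A_{<r},A_r^\circ)\|_{L^2(A_r^\circ)}\big\|_{L^4(A_{<r})}\\
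&\le\big\|\,\|F(A_{<r},A_r^\circ)\|_{L^4(A_{<r})}\big\|_{L^2(A_r^\circ)}\le\|F(A^\circ)\|_{L^2}.\qquad∎
\end{aligned}
$$

**Proof of Theorem 1.** Take $\kappa\le\lambda/8$, so that Lemma 2 applies.

*Step 1: The comparison model.* Put

$$
A_i=D_i(1,T_i,Q_i)=\eta y_i(e_i,\ s_i^2-e_i^2,\ e_i^3-3s_i^2e_i).
$$

By (2.4), $EA_i=\pi_i(1,t_i,g_i)$, where

$$
\pi_i=\eta c\,\phi(\nu_i),\qquad t_i=c\nu_i,\qquad g_i=t_i^2-q.
$$

Let $A_i^\circ=\iota_i(1,\ t_i+\varepsilon_i,\ g_i+\tilde\varepsilon_i)$. Here $\iota_i$ is Bernoulli$(\pi_i)$, the variables $\varepsilon_i,\tilde\varepsilon_i$ are standard normal, and all are independent of each other, of the blocks and of the data.

With constants not depending on $\eta$, we have $\rho\eta\le\pi_i\le C\eta$ and $\|a'(A_i-EA_i)\|_{L^4}\le C\eta\|a\|$. When $\pi_i\le1/2$,

$$
\operatorname{Var}(a'A_i^\circ)=\pi_i(1-\pi_i)(a_1+a_2t_i+a_3g_i)^2+\pi_i(a_2^2+a_3^2)\ge\rho\eta\|a\|^2.
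$$

Hence the hypothesis of Lemma 3 holds for small $\eta$.

Given the blocks and $X^{(1)},X^{(2)}$, expression (3.2) is affine in each $A_i$. When it is evaluated at $A^\circ$, only the term $S=\{i\in B_j:\iota_i=1\}$ survives. Call this term $\delta^\circ=(\beta^{\circ\prime},q^\circ)'$. It is (3.1) with $T_i$ replaced by $t_i+\varepsilon_i$ and $Q_i$ by $g_i+\tilde\varepsilon_i$.

Apply Lemma 3 to each coordinate of $\hat\delta_j-\delta$, use Jensen's inequality, and integrate over $X^{(1)},X^{(2)}$. Given the blocks, we obtain

$$
E\hat\delta_j=E\delta^\circ,\qquad E\|\hat\delta_j-\delta\|^4\le CE\|\delta^\circ-\delta\|^4. \tag{A.1}
$$

*Step 2: Identification in the subsample.* The sets $\{i:z_i\ge\lambda\}$, $z\in\mathcal Z$, have Vapnik–Chervonenkis dimension at most $k+1$. By Sauer's lemma, the number of sets $\{i:|z_i|\ge\lambda\}$ is at most $\exp[4k\{1+\log(n/k)\}]$.

Each set appearing in Assumption A3 is of this form and has at least $\lambda n/2$ members in $B_0$. Unconditionally, the indices in $B_0$ enter $S$ independently, with probabilities at least $\rho\eta/J$. By Chernoff's bound, such a set retains at least $\rho_1\eta m$ members, except with probability $\exp(-\rho_1\eta m/4)$. Here $\rho_1$ depends only on $\lambda$. The same holds for $B_0$ itself.

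Now fix $\eta$ small enough for Step 1, with $\eta\le\rho_1\lambda^2/2$. Call $S$ *good* if

$$
\bar H_S:=\Xi_S'M_S\Xi_S\succeq2\eta^2mI,\qquad \operatorname{tr}R_S\ge\eta^2m.
$$

Note that $t'\bar H_St=\min_{a\in\mathcal A}\sum_{i\in S}(\xi_i't-a_i)^2$ and $\operatorname{tr}R_S\ge|S|-k$. For small $\kappa$, condition (3.3) and a union bound show that $S$ is good except with probability $C\exp(-\rho m)$.

Since $J=o(\sqrt n)$, Markov's and Chernoff's inequalities show that the following holds with probability tending to one, after decreasing $\rho$. Every block has at most $m/6$ members, and for every block

$$
\Pr(S\text{ is not good}\mid\text{blocks})\le\exp(-\rho m).
$$

We condition on such blocks from now on.

*Step 3: Moments.* Let $\mathcal E$ be the event that $\beta^\circ$ is not set to zero by the truncation rule. The vector $t=(t_i)$ equals $\Xi\beta+c\alpha$. On $\mathcal E$, therefore,

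$$
\beta^\circ-\beta=H_S^{-1}U_S,\qquad U_S=X_S^{(1)\prime}M_S\{\varepsilon_S-(X_S^{(2)}-\Xi_S)\beta\}.
$$

Given $S$, the entries of $U_S$ and $H_S-\bar H_S$ are centered Gaussian polynomials of degree at most two, with variances at most $Cm$. Their fourth moments are thus at most $Cm^2$. It follows that

$$
\Pr(\mathcal E^c)\le C/m^2,\qquad E\|\beta^\circ-\beta\|^4\le C/m^2.
$$

For good $S$, the vector $\bar H_S^{-1}U_S$ has conditional mean zero. On $\mathcal E$,

$$
\|(H_S^{-1}-\bar H_S^{-1})U_S\|\le Cm^{-2}\|H_S-\bar H_S\|\,\|U_S\|.
$$

The Cauchy–Schwarz inequality, applied here and to the exceptional events, gives $\|E\beta^\circ-\beta\|\le C/m$.

Next, $R_St_S=0$. When $\operatorname{tr}R_S\ge\eta^2m$, we therefore have, writing $R=R_S$,

$$
q^\circ-q=\frac{2\sum_iR_{ii}t_i\varepsilon_i-\sum_{i\ne l}R_{il}\varepsilon_i\varepsilon_l-\sum_iR_{ii}\tilde\varepsilon_i}{\operatorname{tr}R}. \tag{A.2}
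$$

Given $S$, this is a centered Gaussian polynomial of degree two with variance at most $C/m$. Combining these bounds with (A.1),

$$
\|E\hat\delta_j-\delta\|\le C/m,\qquad E\|\hat\delta_j-\delta\|^4\le C/m^2. \tag{A.3}
$$

The $\hat\delta_j$ are independent, so $E\|\bar\delta-\delta\|^2\le C/n+C/m^2\le C/n$. Since $q\ge\lambda^2$, part (a) follows.

*Step 4: Nondegeneracy.* A nonzero linear combination of the coordinates of $A_i$ vanishes when $y_i=0$ and is almost surely nonzero when $y_i=1$. Hence $\operatorname{Var}A_i$ is nonsingular. It is continuous in $(\nu_i,c,\sigma^2)$, which ranges over a compact set. Thus $\operatorname{Var}A_i\succeq\rho I$.

Fix a unit vector $a$. Let $f(t,g)=E[a'\delta^\circ]$, regarded as a function of arbitrary $t,g\in\mathbb R^{B_j}$ with the $\pi_i$ held fixed. The function $E[a'\hat\delta_j\mid A_i]$ is affine in $A_i$. Its last two coefficients are $\pi_i^{-1}\partial f/\partial t_i$ and $\pi_i^{-1}\partial f/\partial g_i$. By Bessel's inequality,

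$$
\operatorname{Var}(a'\hat\delta_j)\ge\sum_i\operatorname{Var}E[a'\hat\delta_j\mid A_i]\ge\rho\|\nabla f\|^2.
$$

Substitute $t=\Xi\beta_*+c\alpha$ and $g_i=t_i^2-q_*$, restricted to $B_j$. By the calculations of Step 3, $f$ becomes linear in $(\beta_*,q_*)$, with gradient $a+o(1)$. At the true value, the Jacobian of this substitution has norm at most $C\sqrt m$. Hence $\|\nabla f\|^2\ge\rho/m$, and $\operatorname{Var}\hat\delta_j\succeq(\rho/m)I$.

If $J\to\infty$, this bound and (A.3) give Lyapunov's condition. The bias of $\sqrt n(\bar\delta-\delta)$ is $O(J/\sqrt n)=o(1)$. By (A.3) and Chebyshev's inequality,

$$
m\hat S-\frac mJ\sum_j\operatorname{Var}\hat\delta_j\to0
$$

in probability. The delta method gives part (b). ∎

**Proof of Theorem 2.**

*Step 1: Means.* Let $\omega_i=E\Omega_i$. Since $\|\Gamma\|\le C$, we have $\sum_i\|\omega_i\|^2\le Cn$. Put $H=\Xi'(I-P_{\mathcal A})\Xi/n$. Assumption A3 gives $H\succeq\lambda^3I$. The identities $\alpha'\Gamma=0$, $\Xi'M=0$ and $\operatorname{tr}\Gamma=0$ give

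$$
\frac1n\sum_i\omega_i\nu_i=H\theta,\qquad \frac{\Omega'X}n=H+O_p(n^{-1/2}). \tag{A.4}
$$

Let $F$ and $Y$ denote $\hat F$ and $\hat Y$ computed with the true $\Sigma$. We have $\operatorname{Cov}(e_i,w_i)=c$, and $\Omega_i$ is independent of $w_i$ because $\Gamma_{ii}=0$. By Lemma 1,

$$
EF(t)=\frac1n\sum_i\Phi(\nu_i+ct),\qquad EY(t)=\frac1n\sum_ic\,\phi(\nu_i+ct)\,\omega_i.
$$

*Step 2: Fluctuations.* Write $(v_i,V_i)=\Sigma^{1/2}G_i$ with $G_i$ standard normal. Given $G=(G_i)$, the $y_i$ are independent. By A2(b), their conditional means are Lipschitz functions of the respective $G_i$. The affine map $G\mapsto(G_i,e_i,\Omega_i)_{i\le n}$ has a linear part of bounded norm. Conditioning on $G$ and applying the Gaussian Poincaré inequality therefore gives, for smooth $f_i$,

$$
\operatorname{Var}\sum_iy_if_i(e_i,\Omega_i)\le C\sum_iE\big(f_i^2+\|\nabla f_i\|^2\big). \tag{A.5}
$$

Thus $F(t)$ and the coordinates of $Y(t)$ have variances at most $n^{-1}\exp\{C(1+t^2)\}$.

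As functions of the covariance matrix, on the unit ball around $\Sigma$, both statistics have Lipschitz constant at most

$$
\exp\{C(1+t^2)\}\cdot\frac1n\sum_i(1+|e_i|)(1+\|\Omega_i\|)\exp(te_i).
$$

The expectation of this bound is at most $\exp\{C(1+t^2)\}$. Moreover $\hat\Sigma-\Sigma=O_p(n^{-1/2})$, since $k\le hn$. Consequently, for nonrandom finite sets $\mathcal T\subset[-R,R]$,

$$
\max_{t\in\mathcal T}\big(|\hat F(t)-EF(t)|+\|\hat Y(t)-EY(t)\|\big)
=O_p\big(|\mathcal T|\,n^{-1/2}\exp\{C(1+R^2)\}\big). \tag{A.6}
$$

The normal tail bounds give $\log EF(-t_0)=-c^2t_0^2/2+O(t_0)$. By (A.6), $\hat F(-t_0)/EF(-t_0)\to1$ in probability. Hence $|\tilde c-c|\le C/t_0$ with probability tending to one.

The nodes satisfy $|z_j|\le2\sqrt K$, the weights are positive and sum to one, and $\tilde c$ takes $O(\log n)$ values. By (A.6), replacing $\hat Y$ by $EY$ changes the sum in (4.1) by $O_p(n^{-1/2}\exp(CK))$.

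*Step 3: Quadrature error.* Let $U\sim N(0,1)$. For fixed $\tilde c$, we have $-\nu_i/c=Ef_i(U)$, where

$$
f_i(z)=\frac{zc\,\phi(\nu_i+cz/\tilde c)}{\tilde c^2\phi(z)}
=\frac{c\exp(-\nu_i^2/2)}{\tilde c^2}\,z\exp(-a_iz-\epsilon z^2/2).
$$

Here $a_i=c\nu_i/\tilde c$ is bounded, and $\epsilon=c^2/\tilde c^2-1=O(1/t_0)$ on the event in Step 2.

The quadrature rule is exact for powers below $2K$ and, by symmetry, for all odd powers. For an even power it gives a value between zero and the true moment, because the $2K$th derivative is nonnegative. If $f_i(z)=\sum_lf_{il}z^l$, the error is therefore at most

$$
\sum_{l\ge2K}|f_{il}|\,E|U|^l\le Cr^{-2K}E\big[r|U|\exp(|a_i|r|U|+|\epsilon|r^2U^2/2)\big]
$$

for any $r\ge1$. Take $r=(\log n)^{1/8}$. Then $|\epsilon|r^2\to0$ and $r^{-2K}\le n^{-2}$. The error is at most $n^{-2}\exp(Cr^2)=O(1/n)$, uniformly in $i$.

By (A.4), the sum in (4.1) equals $-H\theta/c+O_p(n^{-1/2}\exp(CK))$. This proves the assertion for $\hat\tau$. Finally, (2.4) and (A.5) give

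$$
\frac1n\sum_iy_ie_i=\frac cn\sum_i\phi(\nu_i)+O_p(n^{-1/2}), \tag{A.7}
$$

which proves it for $\hat\psi$. ∎

The proof of Theorem 3 uses a quantitative form of the uncertainty principle of Hardy (1933). Consider families of entire functions of $\zeta\in\mathbb C^2$, indexed by a large integer $K$ and possibly by other variables. Call a family

- *tame* if $|G(\zeta)|\le C\exp(C\|\zeta\|^2)$, and
- *negligible* if $|G(\zeta)|\le C\exp(C\|\zeta\|^2-\rho K)$,

with constants not depending on the indices. A tame family is negligible as soon as the second bound holds on $\|\zeta\|^2\le\rho K$. Negligibility is preserved by sums, multiplication by tame families and linear substitutions. By Cauchy's estimates, it is also preserved by differentiation.

**LEMMA 4:** *Let $G$ be tame and let $r_1>r_2\ge0$. Suppose that, for one choice of sign and all $t\ge0$,*

$$
|G(\zeta_1,\pm t)|\le C\exp(C|\zeta_1|^2-r_1t^2).
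$$

*Suppose also that, for some negligible $G_0$ and all real $t$,*

$$
|(G-G_0)(\zeta_1,it)|\le C\exp(C|\zeta_1|^2+r_2t^2).
$$

*Then $G$ is negligible.*

**Proof.** By reflection we may take the positive sign. Fix $\zeta_1$ and put $r_0=(r_1-r_2)/2$. For a large constant $C_1$, let

$$
H(z)=C_1^{-1}\exp\{-C_1|\zeta_1|^2+(r_1+r_2)z^2/2\}\,G(\zeta_1,z).
$$

Then $|H(z)|\le\exp(C|z|^2)$. There is also $R=\rho K$ such that

$$
|H(t)|,\ |H(it)|\le\exp(-r_0t^2)\qquad\text{for }0\le t\le\sqrt R.
$$

On the upper half-disc of radius $R$, write $w=r\exp(i\varphi)$ and define

$$
u(w)=\frac2\pi\{r\sin\varphi\,\log(R/r)+r(\pi/2-\varphi)\cos\varphi\}.
$$

This function is harmonic, being the real part of $(2i/\pi)w\{\log(w/R)-i\pi/2\}$. It equals $|w|$ on the diameter and is at most $R$ on the arc.

The subharmonic function $\log|H(\sqrt w)|+r_0u(w)$ is thus at most zero on the diameter and at most $CR$ on the arc. The harmonic measure of the arc at $w$ is

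$$
\frac2\pi\arg\frac{R+w}{R-w}\le\frac{4|w|}{\pi R}.
$$

For $z$ in the first quadrant with $|z|^2\le R$, we obtain

$$
\log|H(z)|\le C|z|^2-\frac{2r_0}\pi\operatorname{Im}(z^2)\log\frac R{|z|^2}.
$$

Put $s=\sqrt{\epsilon R}$ with $\epsilon$ small. Consider the discs with center $s\exp(i\pi/4)$ and radii $s/4$, $2s$ and $4s$. On the smallest, $\log|H|\le s^2\{C-\rho\log(1/\epsilon)\}$. On the largest, $\log|H|\le Cs^2$. The three circles theorem gives

$$
\log|H|\le s^2\{C-(\rho/4)\log(1/\epsilon)\}
$$

on the middle disc, which contains $\{|z|\le s\}$. For a sufficiently small constant $\epsilon$, this is at most $-\epsilon R$. The bound is uniform in $\zeta_1$, so $G$ is negligible. ∎

**Proof of Theorem 3.** We show that a statistic whose mean is almost free of the nuisance parameters is almost insensitive to $\theta$. A duality argument then produces two indistinguishable mixtures. The first idea is a quantitative version of the reasoning in Chamberlain (2010) and Bonhomme (2012). The second is in the spirit of Polyanskiy and Wu (2019).

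*Step 1: The design.* Choose $b\in(1,2]$ with $b^2/(1+b^2)<h$, and put $a=(1,b)'$. Form $d$ groups of $N=\lfloor n/(2d)\rfloor$ pairs of observations. All exogenous variables are zero on any remaining observations.

For each pair, include a control equal to $a$ on that pair and zero elsewhere. Let $z^{(l)}$ equal $(0,1)'$ on each pair of group $l$ and zero elsewhere. Let $\mathcal Z$ be spanned by the controls and the $z^{(l)}$. The leverages are at most $b^2/(1+b^2)+1/N$, so A4 holds for large $n$.

The first regressor is $x$, with $\sigma^2=1$. Its mean is $z^{(1)}$ plus a pair-specific multiple $\zeta_1a$ on each pair of group 1, where $|\zeta_1|\le1$. For $l>1$, regressor $l$ is $z^{(l)}$ and has coefficient zero.

On a pair in group $l$, the vector in Assumption A3 equals $t_l(0,1)'$ plus a multiple of $a$. One of its entries has absolute value at least $|t_l|/3$. Since some $|t_l|\ge d^{-1/2}$, A3 holds for small $\lambda$. We set the nuisance coefficients outside group 1 to zero, so that only group 1 is informative.

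Choose $\epsilon\in(0,1)$ with

$$
(1-\epsilon)(1+b^2)>b^2,\qquad (1-\epsilon)b^2>1. \tag{A.8}
$$

Fix $c>0$ so small that $A=c/\sqrt{1-c^2}$ satisfies $A^2\le\epsilon/16$. Put $\vartheta=\theta_1/\sqrt{1-c^2}$.

Subtract $z^{(1)}$ from $x$ and reparametrize the coefficient of the control. A pair in group 1 then has $x\sim N(\zeta_1a,I_2)$. Its two responses are conditionally independent, with success probabilities

$$
\Phi(\zeta_2+Ax_1),\qquad \Phi(b\zeta_2+\vartheta+Ax_2).
$$

Let $\zeta$ range over $[-1,1]^2$ and let $|\vartheta|\le1$. Then A2 holds for small $\lambda$.

Denote the density of a pair by $p_{\vartheta,\zeta}$. Write $\operatorname{av}$ for the uniform average over $\zeta$, and put $\bar p=\operatorname{av}p_{0,\zeta}$. Jensen's inequality and $\Phi(-|u|)\ge\rho\exp(-u^2)$ give

$$
\bar p(y,x)\ge\rho\exp\{-(\tfrac12+2A^2)\|x\|^2\}\ge\rho\exp(-\tfrac34\|x\|^2). \tag{A.9}
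$$

In Steps 2–4 we prove the following implication for real functions $f$ with $\|f\|_{L^2(\bar p)}\le1$, and any fixed $C_0$:

$$
\operatorname{av}|E_{0,\zeta}f|\le C_0K^{-K/2}
\quad\Longrightarrow\quad
\sup_{\zeta\in[-1,1]^2}\big|\partial_\vartheta E_{\vartheta,\zeta}f\big|_{\vartheta=0}\le C\exp(-\rho K). \tag{A.10}
$$

*Step 2: Analytic continuation.* Write $\Phi_1=\Phi(\zeta_2+Ax_1)$, $\Phi_2=\Phi(b\zeta_2+Ax_2)$, and

$$
\langle g\rangle=\int g(x)\exp(\zeta_1a'x)\,dx.
$$

Then

$$
F(\zeta):=\exp(\zeta_1^2\|a\|^2/2)\,E_{0,\zeta}f=\langle g_0+g_1\Phi_1+g_2\Phi_2+g_3\Phi_1\Phi_2\rangle,
$$

where each $g_l$ is a signed sum of the functions $f(y,x)\phi(x_1)\phi(x_2)$.

By (A.9) and the Cauchy–Schwarz inequality, $\int|g_l|\exp(\|x\|^2/16)\,dx\le C$. For complex $\zeta_1$ it follows that

$$
\int|g_l(x)\exp(\zeta_1a'x)|\exp(\|x\|^2/32)\,dx\le C\exp(C|\zeta_1|^2). \tag{A.11}
$$

We also have, for real $u,t$ and $s\ge0$,

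$$
|\Phi(u+it)|\le\exp(t^2/2),\qquad
\Phi(u-s)\le\exp\{-(1-\epsilon)s^2/2+u^2/(2\epsilon)\}. \tag{A.12}
$$

The first inequality follows from $\Phi(z)=\int_{-\infty}^0\phi(r+z)\,dr$. The second follows from the normal tail bound. Hence $F$ and each of its four terms are entire and tame.

Assume the left side of (A.10). By Cauchy's estimates on the polydisc of radius $\sqrt K$, the Taylor coefficients of $F$ of total degree $j$ are at most $C^KK^{-j/2}$. Let $F_K$ be the Taylor polynomial of total degree below $K$. On $[-1,1]^2$ we have $|F-F_K|\le C^KK^{-K/2}$, and therefore $\operatorname{av}|F_K|\le C^KK^{-K/2}$.

Expansion in Legendre polynomials shows that each coefficient of $F_K$ is at most $C^K\operatorname{av}|F_K|$. On the polydisc of radius $r\sqrt K\ge1$, with $r\le1/2$, both $F_K$ and $F-F_K$ are consequently bounded by $(Cr)^K$. Taking $r$ to be a small constant shows that $F$ is negligible.

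*Step 3: Separation of the terms.* Put

$$
G_1=\langle g_3\Phi_1\Phi_2\rangle,\qquad G_2=\langle g_3(1-\Phi_1)(1-\Phi_2)\rangle.
$$

By (A.11) and (A.12), these satisfy the first hypothesis of Lemma 4 with $r_1=(1-\epsilon)(1+b^2)/2$. The sign is negative for $G_1$ and positive for $G_2$. Each differs from $F$ by terms containing at most one factor $\Phi_l$. The second hypothesis therefore holds with $r_2=b^2/2$. By (A.8), $G_1$ and $G_2$ are negligible.

It follows that

$$
F-G_1=\langle g_0+g_1\Phi_1+g_2\Phi_2\rangle,\qquad G_1-G_2=\langle g_3(\Phi_1+\Phi_2-1)\rangle
$$

are negligible. A second application of Lemma 4, with $r_1=(1-\epsilon)b^2/2$ and $r_2=1/2$, shows that $\langle g_2\Phi_2\rangle$ and $\langle g_3\Phi_2\rangle$ are negligible.

*Step 4: The derivative in $\vartheta$.* For $l=2,3$, define

$$
L_l(z)=\int g_l(x)\exp(z'x-A^2x_2^2/2)\,dx,\qquad z(\zeta)=\zeta_1a-bA\zeta_2(0,1)'.
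$$

Then

$$
\partial_{\zeta_2}\langle g_l\Phi_2\rangle=b\,\phi(b\zeta_2)L_l(z(\zeta)).
$$

The linear map $z(\cdot)$ is invertible, and $1/\phi(b\zeta_2)$ is tame. Hence $L_2$ and $L_3$ are negligible.

Up to a bounded factor, the derivative in (A.10) is $\langle(g_2+g_3\Phi_1)\phi(b\zeta_2+Ax_2)\rangle$. Use the identity

$$
\Phi(u)=\frac12+\frac1{2\pi}\int_{\mathbb R}\exp(-t^2/2)\frac{\sin tu}t\,dt.
$$

For real $\zeta$ and $z=z(\zeta)$, the expression becomes

$$
\phi(b\zeta_2)\Big\{L_2(z)+\tfrac12L_3(z)+\frac1{2\pi}\int_{\mathbb R}\exp(-t^2/2)\frac{j(t)}t\,dt\Big\},
$$

where $j(t)=\operatorname{Im}\{\exp(it\zeta_2)L_3(z+itA(1,0)')\}$.

We have $j(0)=0$. The integrability of $g_3\exp(\|x\|^2/16)$ and the negligibility of $L_3$ give

$$
|j'(t)|\le C\min\{1,\exp(Ct^2-\rho K)\}.
$$

The same bound holds for $|j(t)/t|$. Splitting the integral where $t^2$ equals a small multiple of $K$ proves (A.10).

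*Step 5: Two mixtures.* The first two $\vartheta$-derivatives of $p_{\vartheta,\zeta}$ are bounded by $C\exp(-\|x-\zeta_1a\|^2/2)$. By (A.9), their norms in $L^2(1/\bar p)$ are uniformly bounded. Put

$$
s=\frac{\operatorname{av}\partial_\vartheta p_{\vartheta,\zeta}|_{\vartheta=0}}{\bar p},\qquad
s_\chi=\frac{\operatorname{av}\{\chi(\zeta)p_{0,\zeta}\}}{\bar p}.
$$

The distance in $L^2(\bar p)$ from $s$ to the convex set $\{s_\chi:|\chi|\le K^{K/2}\}$ equals

$$
\sup_{\|f\|_{L^2(\bar p)}\le1}\Big\{E_{\bar p}(fs)-K^{K/2}\operatorname{av}|E_{0,\zeta}f|\Big\}.
$$

If the subtracted term exceeds $\|s\|_{L^2(\bar p)}$, the expression in braces is negative. Otherwise (A.10) bounds it by $C\exp(-\rho K)$. Hence some $\chi$ satisfies $\|s-s_\chi\|_{L^2(\bar p)}\le C\exp(-\rho K)$. Since $E_{\bar p}s=0$, centering $\chi$ does not increase this distance. We may thus assume that $\operatorname{av}\chi=0$ and $|\chi|\le2K^{K/2}$.

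Take $K=\lfloor\ell_n/2\rfloor$, so that $K^{K/2}\le n^{1/4}$. With the constant $\rho$ just obtained, take $\vartheta=n^{-1/2}\exp(\rho K/2)$. Consider two hypotheses.

- Under the first, $\theta=0$, and the pairs in group 1 have independent uniform values of $\zeta$.
- Under the second, $\theta_1=\vartheta\sqrt{1-c^2}$, and the values of $\zeta$ are independent with density $1-\vartheta\chi$ relative to the uniform law. This density is positive for large $n$.

Let $\tilde p=\operatorname{av}\{(1-\vartheta\chi)p_{\vartheta,\zeta}\}$. Taylor's formula gives

$$
\Big\|\frac{\tilde p-\bar p}{\bar p}\Big\|_{L^2(\bar p)}
\le\vartheta\|s-s_\chi\|_{L^2(\bar p)}+C\vartheta^2K^{K/2}=o(n^{-1/2}).
$$

The total variation distance between the two distributions of the sample therefore tends to zero.

Under the first hypothesis, $\psi_1=\theta_1=0$. Under the second, each of $\psi_1$, $\theta_1$ and $\theta_1/c$ is at least a positive constant times $\vartheta$, whatever the nuisance values. An estimator with error below half this separation yields a correct test between the hypotheses. The two error probabilities of any test sum to at least $1-o(1)$. The theorem follows after decreasing $\rho$. ∎

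**Proof of the Corollary.** Since $k\le hn$, Theorem 1(a) applies with $J=1$ when $h$ is small. By (A.7), the estimator $(\bar\beta/\bar q)\,n^{-1}\sum_iy_ie_i$, with the residuals of Section 4, is root-$n$ consistent for $\psi$. Part (b) combines Theorems 2 and 3. ∎

## FOOTNOTES

1. It suffices to assume $|c|\ge\lambda$. The statistic $y'Mx$ has mean $c\sum_iM_{ii}\phi(\nu_i)$, and its variance is $O(n)$ by the argument for (A.5). Its sign therefore equals that of $c$ with probability tending to one. Multiply the auxiliary variable $x$ by this sign before computing the estimators.

2. The estimators may be defined arbitrarily if $|B|>n/6$, if $\bar q\le0$, or if any other expression is undefined. These events have probability tending to zero.

3. Theorems 1 and 2 also apply to simultaneous Tobit and ordered probit models, by taking $y_i$ to indicate that the latent variable exceeds a given threshold.

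## REFERENCES

Anatolyev, S. (2013): "Instrumental Variables Estimation and Inference in the Presence of Many Exogenous Regressors," *Econometrics Journal*, 16, 27–72.

Barber, R. F., and E. J. Candès (2015): "Controlling the False Discovery Rate via Knockoffs," *Annals of Statistics*, 43, 2055–2085.

Bekker, P. A. (1994): "Alternative Approximations to the Distributions of Instrumental Variable Estimators," *Econometrica*, 62, 657–681.

Bonami, A. (1970): "Étude des coefficients de Fourier des fonctions de $L^p(G)$," *Annales de l'Institut Fourier*, 20, 335–402.

Bonhomme, S. (2012): "Functional Differencing," *Econometrica*, 80, 1337–1385.

Bonhomme, S., K. Jochmans, and M. Weidner (2026): "A Neyman-Orthogonalization Approach to the Incidental Parameter Problem in Likelihood Models," arXiv:2412.10304.

Cattaneo, M. D., M. Jansson, and X. Ma (2019): "Two-Step Estimation and Inference with Possibly Many Included Covariates," *Review of Economic Studies*, 86, 1095–1122.

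Cattaneo, M. D., M. Jansson, and W. K. Newey (2018): "Inference in Linear Regression Models with Many Covariates and Heteroscedasticity," *Journal of the American Statistical Association*, 113, 1350–1361.

Chamberlain, G. (2010): "Binary Response Models for Panel Data: Identification and Information," *Econometrica*, 78, 159–168.

Fernández-Val, I., and F. Vella (2011): "Bias Corrections for Two-Step Fixed Effects Panel Data Estimators," *Journal of Econometrics*, 163, 144–162.

Hardy, G. H. (1933): "A Theorem Concerning Fourier Transforms," *Journal of the London Mathematical Society*, 8, 227–231.

Honoré, B. E., and A. Lewbel (2002): "Semiparametric Binary Choice Panel Data Models without Strictly Exogeneous Regressors," *Econometrica*, 70, 2053–2063.

Khan, S., and E. Tamer (2010): "Irregular Identification, Support Conditions, and Inverse Weight Estimation," *Econometrica*, 78, 2021–2042.

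Kolesár, M. (2013): "Estimation in an Instrumental Variables Model with Treatment Effect Heterogeneity," working paper.

Lewbel, A. (2000): "Semiparametric Qualitative Response Model Estimation with Unknown Heteroscedasticity or Instrumental Variables," *Journal of Econometrics*, 97, 145–177.

Mossel, E., R. O'Donnell, and K. Oleszkiewicz (2010): "Noise Stability of Functions with Low Influences: Invariance and Optimality," *Annals of Mathematics*, 171, 295–341.

Polyanskiy, Y., and Y. Wu (2019): "Dualizing Le Cam's Method for Functional Estimation, with Applications to Estimating the Unseens," arXiv:1902.05616.

Rivers, D., and Q. H. Vuong (1988): "Limited Information Estimators and Exogeneity Tests for Simultaneous Probit Models," *Journal of Econometrics*, 39, 347–366.

Spielman, D. A., and N. Srivastava (2012): "An Elementary Proof of the Restricted Invertibility Theorem," *Israel Journal of Mathematics*, 190, 83–91.

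Stefanski, L. A. (1989): "Unbiased Estimation of a Nonlinear Function of a Normal Mean with Application to Measurement Error Models," *Communications in Statistics: Theory and Methods*, 18, 4335–4358.

Sur, P., and E. J. Candès (2019): "A Modern Maximum-Likelihood Theory for High-Dimensional Logistic Regression," *Proceedings of the National Academy of Sciences*, 116, 14516–14525.

Vuong, Q. H. (1984): "Two-Stage Conditional Maximum Likelihood Estimation of Econometric Models," Social Science Working Paper, California Institute of Technology.
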